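\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\hl}{\hat{\ell}}
\newcommand{\lmin}{\ell_{\min}}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\cL}{\mathcal{L}}

\title{A Short Proof of Adaptation for Divide and Conquer\\
with Two Rounds of Communication}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kal, Szab\'o, Guhaniyogi, Pillai and Pati showed that a two-round distributed
estimator in the white noise model attains the minimax rate when the smoothness
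of the signal is unknown. We give a short proof of their theorem, for the same
estimator and under the same assumptions. The only probabilistic input is the
fourth moment of a chi-square variable, and the selection rule is analyzed by
two deterministic inequalities. The argument gives an oracle inequality for
every square-integrable signal, and a rate whose constant is uniform over the
closed range of regularities. The accompanying results on communication and
posterior contraction follow from the same inequalities.
\end{abstract}

\section{Introduction}

Divide and conquer methods estimate a signal from summaries computed on
separate machines. In nonparametric problems the right summary depends on the
smoothness $s$ of the signal. If $s$ is known, the local estimators can be tuned
so that their average is rate-optimal \citep{ZDW15,SvZ19}. If it is not, the
tuning has to be learned from data that no single machine sees in full, and
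\citet{SvZ19} showed that natural marginal likelihood rules can fail at this
task.

A limit on communication adds to the difficulty. \citet{ZL18} and \citet{SvZ20}
described how the minimax risk depends on the bit budget. With total sample size
$n$, about $n^{1/(1+2s)}$ bits per machine are enough to attain the rate
$n^{-s/(1+2s)}$. \citet{CW22} determined the communication cost of adapting to
$s$. \citet{SvZ22} found that, with polynomially many machines, one-round
methods can adapt both the risk and the number of bits only over a restricted
range of regularities. \citet{KSGPP25} widened this range by using two rounds.
The first round selects a resolution level $\hl$ by a variant of the method of
\citet{Lep91}, and the second collects the coefficients up to that level. Their
main result, Theorem~4.1 of \citep{KSGPP25}, states that the resulting estimator
adapts to the minimax rate over Besov balls.

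The proof in \citep{KSGPP25}, which is the only one we know of, splits the risk
at an oracle level $\ell^*$. On $\{\hl\le\ell^*\}$ it compares the estimator
with the oracle estimator and bounds the signal, cross and chi-square terms of
the test statistic separately. On $\{\hl>\ell^*\}$ it combines the
Cauchy--Schwarz inequality, the variance of the loss, and an exponential bound
on $P(\hl=\ell)$. That bound is a separate lemma, obtained from a union bound,
chi-square concentration and a Gaussian tail estimate.

In this paper we prove the theorem without estimating the probability of any
event. We collect the fluctuations of all the first-round statistics in one
random variable, whose mean is at most a constant times the number of machines.
In terms of this variable, the rejection of level $\hl-1$ bounds the dimension
of the estimator, and the acceptance of level $\hl$ bounds its bias. The
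contributions are as follows.
\begin{itemize}
\item \textbf{An elementary proof:} The argument consists of one moment
computation (Lemma~\ref{lem:block}) and three short steps
(Appendix~\ref{sec:proof-freq}). It uses no concentration inequality and no
result from \citep{KSGPP25}.
\item \textbf{A stronger conclusion:} We obtain an oracle inequality for every
signal in $L^2[0,1]$ and every $n$. The resulting rate holds with one constant
on the whole smoothness interval, endpoints included.
\item \textbf{One argument for three theorems:} The communication bound and the
posterior contraction rate of \citep{KSGPP25} follow by Markov's inequality.
The effect of rounding the messages on the selected level is covered as well.
\end{itemize}

The ingredients have a long history. The comparison of accepted and rejected
levels is due to \citet{Lep91}, and \citet{Mat06} isolated the deterministic
part of that method. Controlling a data-driven choice through the expected
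excess of the noise over a deterministic envelope is the idea behind the risk
hull method of \citet{CG06} and the oracle inequalities of \citet{GL11}.
Polynomial moment bounds summed over models appear in \citet{Li87} and
\citet{Bar00}. Absorbing a noise term into half of the signal energy is a step
in the proof in \citep{KSGPP25}. What we add is the observation that a single
two-sided envelope of this kind, built level by level, carries the entire
analysis of the distributed rule.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:fixed} records
the risk at a fixed level. Section~\ref{sec:adaptive} describes the two-round
procedure and states the results, and Section~\ref{sec:conclusion} closes with a
brief discussion. All proofs are in the Appendix.

\section{Distributed signal-in-white noise model}\label{sec:model}

We work in the model of \citet{SvZ19}. Let
$\{\psi_{ij}:i\ge0,\ 0\le j<2^i\}$ be an orthonormal wavelet basis of
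$L^2[0,1]$; only orthonormality and completeness will be used. The signal is
$f_0=\sum_{i,j}\theta_{0,ij}\psi_{ij}$. For $n\ge1$, machine
$k\in\{1,\ldots,m\}$ observes
\begin{equation}\label{eq:model}
y_{ij}^{(k)}=\theta_{0,ij}+\sqrt{m/n}\,Z_{ij}^{(k)},
\qquad Z_{ij}^{(k)}\overset{\rm iid}{\sim}N(0,1).
\end{equation}
We write $Y^{(1:m)}$ for the full data and
$\bar y_{ij}=m^{-1}\sum_k y_{ij}^{(k)}$ for the averages, which are independent
$N(\theta_{0,ij},1/n)$ variables. Smoothness is measured by the Besov balls
\[
B_{2,\infty}^s(L)=\Big\{f_0:\ \sup_{i\ge0}2^{2is}\sum_{j}\theta_{0,ij}^2\le L\Big\}.
\]
As in \citep{KSGPP25}, we fix $0<s_{\min}<s_{\max}$ and assume throughout that
\begin{equation}\label{eq:m}
m\le n^{1/(1+2s_{\max})}.
\end{equation}

\section{Non-adaptive distributed method}\label{sec:fixed}

Truncating the averages at a fixed level $\ell\ge0$ gives the estimator
$\hat f_n(\ell)=\sum_{i\le\ell}\sum_j\bar y_{ij}\psi_{ij}$. Its risk is
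\begin{equation}\label{eq:fixed}
E_{f_0}\|\hat f_n(\ell)-f_0\|_2^2=\frac{D_\ell+2^{\ell+1}-1}{n},
\qquad\text{where } D_\ell=n\sum_{i>\ell}\sum_j\theta_{0,ij}^2 .
\end{equation}
Let $f_0\in B_{2,\infty}^s(L)$, and put $N=n^{1/(1+2s)}$ and
$c_s=(1-2^{-2s})^{-1}$. Summing a geometric series gives
$\|f_0\|_2^2\le c_sL$ and $D_\ell\le c_sLn2^{-2s(\ell+1)}$. Hence the level
$\ell_s=\lfloor\log_2N\rfloor$ satisfies
\begin{equation}\label{eq:balance}
2^{\ell_s}\le N,\qquad D_{\ell_s}\le c_sLnN^{-2s}=c_sLN .
\end{equation}
The risk at this level is therefore at most a multiple of
$N/n=n^{-2s/(1+2s)}$, which is the minimax order \citep{GN16}.

The Bayesian version uses consensus Monte Carlo \citep{Scott16}. Each machine
puts independent $N(0,m)$ priors on the coefficients up to level $\ell$ and sets
the others to zero. The average of independent draws from the $m$ local
posteriors has a law $\widetilde\Pi_\ell(\cdot\,|Y^{(1:m)})$ under which the
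coefficients are independent, with
\begin{equation}\label{eq:post}
\theta_{ij}\sim N\Big(\frac{n}{n+1}\bar y_{ij},\frac1{n+1}\Big)\ \text{ for } i\le\ell,
\qquad \theta_{ij}=0\ \text{ for } i>\ell .
\end{equation}

\section{Adaptive distributed methods}\label{sec:adaptive}

\subsection{Frequentist adaptation}

We recall the procedure of \citet{KSGPP25}. The candidate levels are the
integers in $\cL=\{\lmin,\ldots,\lmax\}$, where
\[
\lmin=\Big\lceil\frac{\log_2n}{1+2s_{\max}}\Big\rceil,\qquad
\lmax=\Big\lfloor\frac{\log_2n}{1+2s_{\min}}\Big\rfloor .
\]
In the first round, machine $k$ sends
$T_i^{(k)}=2^{-i}\sum_j(y_{ij}^{(k)})^2$ for each $i\in\cL$. From these the
central machine computes
\[
\widetilde T_i=\frac{2^i}{m}\sum_{k=1}^mT_i^{(k)}-\frac{2^im}{n}.
\]
Fix $\tau>2$. We call a level $u\in\cL$ \emph{accepted} if
\begin{equation}\label{eq:rule}
\sum_{i=u}^{v}\widetilde T_i\le\tau2^v/n
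\qquad\text{for all } v\in\cL \text{ with } v\ge u,
\end{equation}
and \emph{rejected} otherwise. The selected level $\hl$ is the smallest accepted
level. If there is none, and in particular if $\cL$ is empty, then $\hl=\lmax$.
This is rule (4.2) of \citep{KSGPP25}, with the endpoints rounded as in their
Algorithm~1. In the second round each machine sends its coefficients up to level
$\hl$, and the final estimator is $\hat f_n=\hat f_n(\hl)$.

The first assertion below contains the main theorem of \citep{KSGPP25}, which
is stated there for $s\in(s_{\min},s_{\max})$.

\begin{theorem}\label{thm:freq}
There is a constant $C$, depending only on $\tau$, $L$ and $s_{\min}$, such that
for all $n\ge1$ and all $s\in[s_{\min},s_{\max}]$,
\begin{equation}\label{eq:rate}
\sup_{f_0\in B_{2,\infty}^s(L)}E_{f_0}\|\hat f_n-f_0\|_2^2\le Cn^{-2s/(1+2s)} .
\end{equation}
More generally, there is a universal constant $K$ such that, for every
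$f_0\in L^2[0,1]$ and every integer $\ell\ge0$ with $\lmin-1\le\ell\le\lmax$,
\begin{equation}\label{eq:oracle}
E_{f_0}\|\hat f_n-f_0\|_2^2\le\frac{10D_\ell+(\tau+4)2^{\ell+1}+9Km}{n}.
\end{equation}
\end{theorem}

Since $m\le2^{\lmin}\le2^{\ell+1}$, the right side of \eqref{eq:oracle} is at
most a constant $C_\tau$ times the risk \eqref{eq:fixed}. Thus $\hat f_n$ does
as well as the best level in $\cL$, up to a constant factor, whatever the
signal.

To count bits, the messages must have finite precision. Fix $a\ge2$ and suppose
that every transmitted real number is rounded to the nearest multiple of
$n^{-a}$. Let $\hat B_k$ be the number of bits exchanged between machine $k$ and
the central machine. The next result recovers Theorem~4.2 of \citep{KSGPP25}.

\begin{theorem}\label{thm:bits}
With rounded messages, \eqref{eq:rate} continues to hold. Moreover, the messages
can be encoded so that, for a constant $C$ and every
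$s\in[s_{\min},s_{\max})$,
\[
\inf_{f_0\in B_{2,\infty}^s(L)}
P_{f_0}\Big(\max_{k\le m}\hat B_k\le C\log(n)\,n^{1/(1+2s)}\Big)\to1
\qquad\text{as } n\to\infty .
\]
\end{theorem}

\subsection{Bayesian adaptation}

The empirical Bayes procedure of \citep{KSGPP25} has the same first round. In
the second round the machines send their posterior means up to level $\hl$, and
the output is $\widetilde\Pi=\widetilde\Pi_{\hl}$, as defined in
\eqref{eq:post}. The following bound implies Theorem~4.3 of \citep{KSGPP25} on
taking $M=M_n\to\infty$.

\begin{theorem}\label{thm:bayes}
There is a constant $C$, depending only on $\tau$, $L$ and $s_{\min}$, such that
for all $n\ge1$, $M>0$ and $s\in[s_{\min},s_{\max}]$,
\[
\sup_{f_0\in B_{2,\infty}^s(L)}E_{f_0}\widetilde\Pi\Big(f:\
\|f-f_0\|_2^2\ge Mn^{-2s/(1+2s)}\,\Big|\,Y^{(1:m)}\Big)\le\frac CM .
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

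We have reduced the analysis of the two-round procedure to a moment bound and
two deterministic inequalities. The proof also shows the role of assumption
\eqref{eq:m}. Splitting the data among $m$ machines contributes a term of order
$m/n$ to the risk bound, and \eqref{eq:m} keeps this term no larger than the
minimax order throughout the smoothness range. Since the argument needs neither
exponential tails nor independence between levels, it may also be useful in
distributed models with non-Gaussian noise.

\newpage
\appendix
\section*{\LARGE Appendix}

\section{Notations}

Energies are multiplied by $n$, so that the noise in each averaged coefficient
has unit variance.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
\textbf{Symbol} & \textbf{Definition}\\ \hline
$\lambda_i$ & Signal energy at level $i$, $\lambda_i=n\sum_j\theta_{0,ij}^2$\\
$D_\ell$ & Signal energy above level $\ell$, $D_\ell=\sum_{i>\ell}\lambda_i$\\
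$S_i$ & First-round statistic, $S_i=n\widetilde T_i$\\
$V_i$ & Noise energy at level $i$, $V_i=n\sum_j(\bar y_{ij}-\theta_{0,ij})^2$\\
$N$, $\ell_s$ & $N=n^{1/(1+2s)}$ and $\ell_s=\lfloor\log_2N\rfloor$\\
$\chi^2_d(\lambda)$ & Law of $\|Z+\mu\|^2$, where $Z\sim N(0,I_d)$ and
$\|\mu\|^2=\lambda$; its mean is $d+\lambda$\\
$K$ & The universal constant of Lemma~\ref{lem:block}
\end{tabular}
\end{center}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:freq}}\label{sec:proof-freq}

By \eqref{eq:model},
\[
S_i+m2^i=\sum_{k,j}\Big(Z_{ij}^{(k)}+\sqrt{n/m}\,\theta_{0,ij}\Big)^2
\sim\chi^2_{m2^i}(\lambda_i),
\qquad V_i\sim\chi^2_{2^i}(0).
\]
Apply Lemma~\ref{lem:block} to the first family with $(r,p)=(m,\lmin)$, as
\eqref{eq:m} allows, and to the second with $(r,p)=(1,0)$. In both cases take
$q=\lmax$. This gives random variables $R,R'\ge0$ with $E_{f_0}R\le Km$ and
$E_{f_0}R'\le K$ such that
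\begin{align}
\frac12\sum_{i=u}^v\lambda_i-2^v-R\ \le\ \sum_{i=u}^vS_i\
&\le\ \frac32\sum_{i=u}^v\lambda_i+2^v+R
&&\text{for all } u\le v\text{ in }\cL,\label{eq:S}\\
\sum_{i=0}^vV_i\ &\le\ 3\cdot2^v+R'
&&\text{for all } 0\le v\le\lmax.\label{eq:V}
\end{align}
These inequalities hold for every realization of the data, so they can be used
at data-dependent indices. Fix $\ell\ge0$ with $\lmin-1\le\ell\le\lmax$.

\medskip\noindent
\emph{Step 1: rejection bounds the dimension.} We claim that
\begin{equation}\label{eq:dim}
2^{\hl}\le2^{\ell+1}+3D_\ell+2R .
\end{equation}
This is clear if $\hl\le\ell+1$. Otherwise $u=\hl-1$ exceeds $\ell$, lies in
$\cL$, and is rejected. By \eqref{eq:rule} and \eqref{eq:S}, some $v\ge u$ in
$\cL$ satisfies
\[
\tau2^v<\sum_{i=u}^vS_i\le\tfrac32D_\ell+2^v+R .
\]
Since $\tau>2$, we get $2^{\hl}\le2\cdot2^v\le3D_\ell+2R$.

\medskip\noindent
\emph{Step 2: acceptance bounds the bias.} We claim that
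\begin{equation}\label{eq:bias}
D_{\hl}\le D_\ell+(\tau+1)2^{\ell+1}+2R .
\end{equation}
This is clear if $\hl\ge\ell$. Otherwise $\hl<\ell\le\lmax$, so $\hl$ is
accepted and $\ell\in\cL$. Taking $u=\hl$ and $v=\ell$ in \eqref{eq:rule} and
\eqref{eq:S} gives
\[
\tau2^\ell\ge\sum_{i=\hl}^{\ell}S_i\ge\tfrac12\big(D_{\hl}-D_\ell\big)-2^\ell-R,
\]
which is \eqref{eq:bias}.

\medskip\noindent
\emph{Step 3: adding the two bounds.} By Parseval's identity, \eqref{eq:V},
\eqref{eq:dim} and \eqref{eq:bias},
\[
n\|\hat f_n-f_0\|_2^2=\sum_{i=0}^{\hl}V_i+D_{\hl}
\le3\cdot2^{\hl}+R'+D_{\hl}
\le10D_\ell+(\tau+4)2^{\ell+1}+8R+R' .
\]
Taking expectations proves \eqref{eq:oracle}. For $s\in[s_{\min},s_{\max}]$ we
have $\lmin-1\le\ell_s\le\lmax$ and $m\le N$. So \eqref{eq:oracle} with
$\ell=\ell_s$, together with \eqref{eq:balance}, bounds the risk on
$B^s_{2,\infty}(L)$ by $(10c_sL+2\tau+8+9K)N/n$. Since $c_s\le c_{s_{\min}}$,
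this proves \eqref{eq:rate}.\qed

\subsection{Proof of Theorem \ref{thm:bits}}

Rounding changes $S_i$ by at most $2^{i-1}n^{1-a}$, and hence changes any sum
$\sum_{i=u}^vS_i$ by at most $2^{\lmax}n^{1-a}\le1$. So \eqref{eq:S} holds for
the rounded statistics with $R+1$ in place of $R$, and Steps 1--3 apply to the
level $\hl$ that they select. In the second round, rounding changes fewer than
$2n$ averaged coefficients by at most $n^{-a}$ each. This moves the estimator by
at most $2/n$ in squared norm, so \eqref{eq:rate} holds with a larger constant.

A rounded number $zn^{-a}$, $z\in\mathbb Z$, can be sent in $O(\log(2+|z|))$
bits: send the sign, the length of the binary expansion of $|z|$ in unary, and
then the expansion. Let $Q=\sum_k\sum_{i\le\lmax}\sum_j(y_{ij}^{(k)})^2$, so
that
\[
E_{f_0}Q\le m\big(\|f_0\|_2^2+2m\big)\le(c_sL+2)n^2 .
\]
Consider the event $\{Q\le n^3,\ R\le N\}$. On it, every number to be sent is at
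most $n^3$ in absolute value and therefore costs $O(\log n)$ bits. Each machine
exchanges at most $\lmax+2+2^{\hl+1}$ numbers, counting the broadcast of $\hl$.
This count is $O(N)$, because $\lmax\le\log_2n\le(1+2s_{\max})N$, and because
\eqref{eq:dim} with $\ell=\ell_s$ gives
\[
2^{\hl}\le2N+3c_sLN+2(R+1)\le(6+3c_sL)N .
\]
By Markov's inequality the event fails with probability at most
$(c_sL+2)/n+Km/N$. This bound does not depend on $f_0$, and by \eqref{eq:m} it
tends to zero when $s<s_{\max}$.\qed

\subsection{Proof of Theorem \ref{thm:bayes}}

By \eqref{eq:post} and the convexity of the squared norm,
\begin{align*}
\int\|f-f_0\|_2^2\,d\widetilde\Pi(f\,|\,Y^{(1:m)})
&=\Big\|\frac{n}{n+1}(\hat f_n-f_0)-\frac{1}{n+1}f_0\Big\|_2^2
+\frac{2^{\hl+1}-1}{n+1}\\
&\le\|\hat f_n-f_0\|_2^2+\frac{\|f_0\|_2^2+2^{\hl+1}}{n}.
\end{align*}
We have $\|f_0\|_2^2\le c_sL$, and \eqref{eq:dim} with $\ell=\ell_s$ gives
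$E_{f_0}2^{\hl}\le(2+3c_sL+2K)N$. Together with \eqref{eq:rate}, this shows that
the right side has expectation at most $CN/n$. Markov's inequality completes the
proof.\qed

\section{Technical lemma}

\begin{lemma}\label{lem:block}
Let $p,q\ge0$ and $1\le r\le2^p$ be integers, and let
$X_i\sim\chi^2_{r2^i}(\lambda_i)$ for $p\le i\le q$, with arbitrary
$\lambda_i\ge0$. There is a random variable $R\ge0$ with $ER\le Kr$, where
$K=3840$, such that
\[
\Big|\sum_{i=u}^v(X_i-EX_i)\Big|\le\frac12\sum_{i=u}^v\lambda_i+2^v+R
\qquad\text{for all } p\le u\le v\le q .
\]
\end{lemma}

\begin{proof}
Put $t_i=(\lambda_i+2^i)/2$ and
\[
R=\sum_{i=p}^q\frac{(X_i-EX_i)^4}{t_i^3},
\]
an empty sum being zero. For $t>0$ we have $|x|\le t+x^4/t^3$, as one sees by
considering $|x|\le t$ and $|x|>t$. Apply this with $x=X_i-EX_i$ and $t=t_i$,
and sum over $u\le i\le v$. Since $\sum_{i=u}^v2^{i-1}\le2^v$, the stated
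inequality follows.

It remains to bound $ER$. The second and fourth cumulants of
$X\sim\chi^2_d(\lambda)$ are $2(d+2\lambda)$ and $48(d+4\lambda)$, as can be
read off from $\log Ee^{zX}=-\frac d2\log(1-2z)+\lambda z/(1-2z)$. Hence, for
$d\ge1$,
\[
E(X-EX)^4=12(d+2\lambda)^2+48(d+4\lambda)\le60(d+2\lambda)^2 .
\]
Using $r2^i+2\lambda_i\le4rt_i$ and then $t_i\ge2^{i-1}$, we obtain
\[
ER\le960\,r^2\sum_{i=p}^q\frac1{t_i}\le3840\,r^22^{-p}\le3840\,r .\qedhere
\]
\end{proof}

\begin{remark}
If the constant in \eqref{eq:rate} may depend on $s<s_{\max}$, then variances
are enough. Use $|x|\le t+x^2/(4t)$ and $R=\sum_i(X_i-EX_i)^2/(4t_i)$. Since
$\operatorname{Var}X_i\le8rt_i$, this gives $ER\le2r(q+1)$. The last term of
\eqref{eq:oracle} becomes $O(m\log(2n)/n)$, which is $O(N/n)$ for each such $s$.
\end{remark}

\end{document}
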